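# Provable Exploration from Soft Policy Evaluation Alone

Claude

*Autonomous unpublished manuscript*

**Abstract.** Soft policy iteration (SPI) finds a near-optimal policy when its critic class can represent the values of its policies and it can restart from an exploratory distribution. Methods that explore without restarts assume more of the critic class, typically closedness under Bellman backups and a bounded eluder dimension. We show that neither is needed if an exploratory distribution merely exists. It suffices that the class represent, up to a baseline, the action values of the policies that SPI can form, namely softmaxes of sums of critics. The number of online episodes is then polynomial in the horizon, the number of actions, the coverability coefficient, the log-covering number and the inverse accuracy. We also show that the sums are essential. If the class represents only the values of policies formed from one critic per layer, as in ordinary policy iteration, then $2^{\Omega(\sqrt H)}$ episodes can be necessary at horizon $H$.

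## 1 Introduction

An actor-critic method alternates between estimating the action values of its current policy and moving toward better actions. In SPI, the actor adds each new critic to its logits. The analysis has two requirements (Abbasi-Yadkori et al., 2019; Agarwal et al., 2021). The critic class must represent the values of the actor's policies, and the data must cover the states that a good policy visits. The first requirement concerns supervised learning. The second assumes away exploration.

Feng et al. (2021) asked how a policy-based method can explore with general function approximation, such as neural networks. Their algorithm ENIAC builds a policy cover using a bonus derived from the critic class. Its near-optimality guarantee for SPI assumes that the class contains the Bellman backup of every bounded function. It also assumes a small eluder dimension, which fails even for very simple networks (Dong et al., 2021). This leaves a basic question. *Does exploration require the critic class to represent anything beyond the values of the actor's own policies, for the true reward?*

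We answer this question under coverability, the condition that some exploratory distribution exists. The learner neither knows this distribution nor samples from it.

1. **For SPI, nothing more is required** (Theorem 4.1). If the class represents the values of softmaxes of sums of polynomially many critics, then polynomially many online episodes suffice. We need no Bellman completeness, eluder dimension, density-ratio class or simulator. Nothing is assumed about the values of other policies.
2. **For ordinary policy iteration, more is required** (Theorem 4.2). If sums of critics are replaced by single critics, every algorithm can need $2^{\Omega(\sqrt H)}$ episodes. This holds with two actions and exact realizability.

Thus the two forms of policy iteration, which both succeed given restarts, rest on assumptions with very different consequences for exploration. The reason is an identity. The improvement promised by one critic can be written as an average of differences between SPI policies, *as evaluated by the other critics*. A false promise can then be used to refute many critics at once.

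Our upper bound is statistical. The algorithm enumerates a cover of the critic class, and the degree of the polynomial is large.

**Related Work.** ENIAC extends the linear method PC-PG (Agarwal et al., 2020). Later methods improve its rate under completeness-type assumptions (Li et al., 2023; Liu et al., 2023; Tan et al., 2025).

Xie et al. (2023) introduced coverability and showed that it suffices under Bellman completeness. Completeness can be exchanged for a realizable class of density ratios (Amortila et al., 2024) or for resets to visited states (Mhammedi et al., 2024). Krishnamurthy et al. (2025) prove that coverability and a complete policy class do not suffice, in a setting with no small critic class.

Weisz et al. (2023) and Mhammedi (2025) learn online without completeness when the values of *all* policies are *linear*. Ke et al. (2026) treat classes of bounded eluder dimension, again for all policies and with deterministic transitions. We use two ideas of Weisz et al. Subtracting the values of two policies produces further realizable functions, and a failed realizability check is itself informative. Their argument uses policies designed state by state, which our assumption does not provide.

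Our replacement for those policies combines the envelope formula (Milgrom and Segal, 2002) with random perturbations in the style of Kalai and Vempala (2005). We also use elimination (Jiang et al., 2017), weighted Bellman residuals (Xie and Jiang, 2020) and decoupling (Zhang, 2022). Our lower bound hides information in random state labels, as Foster et al. (2022) do offline. It lets off-policy actions erase that information, an idea related to the offline construction of Jia et al. (2024).

**Notation.** Write $[n]=\{1,\dots,n\}$. For a vector $x$ indexed by actions, let $\operatorname{osc}(x)=\max_a x_a-\min_a x_a$. We view state-action functions as vector-valued functions of the state. Thus $\langle\pi,q\rangle$ is the function $s\mapsto\sum_a\pi(a|s)q(s,a)$. The notation $\widetilde O$ omits logarithmic factors.

## 2 Setting

**Markov Decision Process.** We consider an episodic MDP with disjoint countable layers $\mathcal S_1,\dots,\mathcal S_H$ and an action set $\mathcal A$ of size $A\ge2$. Rewards are nonnegative and sum to at most one along any trajectory. The initial distribution, transitions and rewards are unknown. The learner can only run episodes from the initial distribution.

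For a policy $\pi$, let $V^\pi$ be its expected return. Let $Q_h^\pi$ be its action-value function and $d_h^\pi$ its state distribution at layer $h$. An optimal policy is denoted by $\pi^\star$.

**Function Class and Policy Space.** The learner is given $\mathcal F=\mathcal F_1\times\dots\times\mathcal F_H$, where $\mathcal F_h$ consists of functions $\mathcal S_h\times\mathcal A\to[0,1]$. Let $\Pi_n$ be the set of policies of the form
$$
\pi_h(a|s)\propto\exp\Big(\sum_{i=1}^n c_{h,i}\,f_{h,i}(s,a)\Big),\qquad c_{h,i}\ge0,\quad f_{h,i}\in\mathcal F_h .
$$
These are the policies that $n$ steps of SPI can form from the uniform policy, with arbitrary critics and step sizes. The policies in $\Pi_1$ use one critic per layer. Their limits include the greedy policies of ordinary policy iteration.

## 3 Algorithm

We call the algorithm *Soft-Policy Induced Critic Elimination* (SPICE). In this section $\mathcal F$ is finite. An infinite class is first replaced by a cover.

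### 3.1 High-level Framework

Fix an inverse temperature $\tau$. Let $\sigma(x)_a\propto\exp(\tau x_a)$ and $\pi_f=\sigma(f)$.

SPICE maintains a set of candidates $\mathcal G\subseteq\mathcal F$, and we write $p=\mathrm{Unif}(\mathcal G)$. In each round it samples a candidate and collects trajectories. It then removes every candidate that has a visible Bellman residual, predicts an unrealizable value difference, or promises little more than has been achieved. All objects in the next two subsections depend on the current $p$.

### 3.2 Ensemble Policy and Gains

Independently for each layer $h$, draw $f^1,\dots,f^n\sim p$ and $\zeta_1,\dots,\zeta_n\sim\mathrm{Unif}[0,1]$, all independent. Set
$$
Z_h=\sum_{i=1}^n\frac ni\,\zeta_i f^i_h,\qquad b=\mathbb E[\sigma(Z)],\qquad K=\sum_{i=1}^n\frac ni .
$$
The *ensemble policy* $b$ is executed by drawing $Z$ and following $\sigma(Z)\in\Pi_n$. For a function $y$ of the state, define
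$$
(P_hy)(s,a)=\mathbb E^b\Big[\sum_{j>h}y(s_j)\ \Big|\ s_h=s,\ a_h=a\Big].
$$
The *gain*, *promised value* and *residual* of a candidate $f$ are
$$
m_f=\langle\pi_f-b,f\rangle,\qquad
\widetilde V(f)=V^b+\mathbb E^b\sum_{h}m_f(s_h),\qquad
D_{f,h}=f_h-Q_h^b-P_hm_f .
$$
With an independent $u\sim\mathrm{Unif}[0,1]$, the *cross gain* of two candidates is defined layer by layer as
$$
x_{f,g}=\frac1K\sum_{i=1}^n\frac ni\ \mathbb E\Big[\zeta_i\big\langle\sigma(uZ)-\sigma(f+uZ),\,g\big\rangle\ \Big|\ f^i=g\Big]. \tag{1}
$$
It is an average of differences between policies in $\Pi_{n+1}$, evaluated by $g$. The learner knows both $m_f$ and $x_{f,g}$, and both take values in $[-1,1]$.

### 3.3 Critic Tests

Let $\rho_h=\mathbb E_{f\sim p}\,d_h^{\pi_f}$ be the policy cover, and let $\bar V=\mathbb E_{f\sim p}V^{\pi_f}$. For state-action functions on layer $h$, define
$$
\langle w,q\rangle_\rho=\mathbb E_{s\sim\rho_h}\operatorname{Cov}_{a\sim\mathrm{Unif}(\mathcal A)}\big(w(s,a),q(s,a)\big),\qquad
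\ell_f(q)=\mathbb E_{s\sim d_h^{\pi_f}}\langle\pi_f-b,q\rangle(s).
$$
We call the linear functionals $\ell_f$ and $\langle w,\cdot\rangle_\rho$, for $w\in\mathcal F_h$, the *probes*. They define two seminorms,
$$
|q|_{\rm cov}=\max_{w\in\mathcal F_h}|\langle w,q\rangle_\rho|,\qquad |q|_f=\max\{|q|_{\rm cov},|\ell_f(q)|\}.
$$
Let $\mathcal C_h$ be the convex hull of $\{w-w':w,w'\in\mathcal F_h\}$. The Bellman statistic and the realizability statistic are
$$
\mathsf B(g)=\max_h|D_{g,h}|_{\rm cov},\qquad
\mathsf R(f,g)=\max_h\min_{c\in H\mathcal C_h}|P_hx_{f,g}-c|_f .
$$

Each function being probed has the form $q(s,a)=\mathbb E^b[Y\mid s_h=s,a_h=a]$, where $Y$ is a known function of the trajectory from layer $h$ onward. The probes therefore have unbiased estimates.

- For $\langle w,q\rangle_\rho$, reach layer $h$ with a fresh candidate from $p$, take a uniform action, and continue with $b$. Record $\big(w(s_h,a_h)-\frac1A\sum_aw(s_h,a)\big)Y$.
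- For $\ell_f(q)$, run two episodes that reach layer $h$ with $\pi_f$. Draw $a_h$ from $\pi_f$ in the first and from $b$ in the second, and continue both with $b$. Record the difference of the two values of $Y$.

The same trajectories serve all $w$ and all $q$.

**Algorithm 1: SPICE**

1. **Input:** $\mathcal F$, accuracy $\varepsilon$, and hyperparameters $\tau,n,\xi,T,M$. Set $\mathcal G^1=\mathcal F$.
2. For $t=1,\dots,T$, while $\mathcal G^t$ is nonempty:
   - Set $p=\mathrm{Unif}(\mathcal G^t)$ and draw $f\sim p$.
   - At each layer, estimate the probes from $M$ samples. Compute the resulting statistics $\widehat{\mathsf B}(g)$ and $\widehat{\mathsf R}(f,g)$ for all $g\in\mathcal G^t$.
   - Estimate every $\widetilde V(g)$ by $\widehat V(g)$, using $M$ episodes of $b$. Estimate $\bar V$ by $\widehat v^{\,t}$, using $M$ episodes of the cover.
   - Form $\mathcal G^{t+1}$ by removing each $g$ with $\widehat{\mathsf B}(g)>2\xi$, or $\widehat{\mathsf R}(f,g)>2\xi$, or $\widehat V(g)\le\widehat v^{\,t}+\varepsilon/2$.
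3. **Output:** the uniform mixture of $\{\pi_g:g\in\mathcal G^t\}$ for the round with the largest $\widehat v^{\,t}$.

## 4 Theory

We state the results here and prove them in the appendices.

### 4.1 Main Result for Sums of Critics

**Assumption 4.1 ($\Pi$-realizability).** For every $\pi\in\Pi$ and $h\in[H]$, there is $f\in\mathcal F_h$ with
$$
\sup_{\pi'}\ \mathbb E_{s\sim d_h^{\pi'}}\operatorname{osc}\big(Q_h^\pi(s,\cdot)-f(s,\cdot)\big)\le\epsilon_{\rm bias},
$$
where the supremum is over all policies.

This holds with $\epsilon_{\rm bias}=0$ if $Q_h^\pi\in\mathcal F_h$ for all $\pi\in\Pi$. The oscillation ignores state-dependent baselines, so only advantages need to be represented.

**Assumption 4.2 (Coverability).** There are distributions $\mu_h$ with $d_h^\pi(s)\le C\mu_h(s)$ for all $h$, $s$ and $\pi\in\Pi_1$. The learner knows only $C$.

**Assumption 4.3 (Finite cover).** For each $\epsilon>0$, every $\mathcal F_h$ contains an $\epsilon$-cover in the supremum norm of size at most $\mathcal N(\epsilon)$.

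**Theorem 4.1 (Sample Complexity of SPICE).** *Let $\varepsilon,\delta\in(0,1)$. There are $n=\widetilde O(A^3CH^4/\varepsilon^2)$ and $\epsilon_0=1/\mathrm{poly}(A,C,H,1/\varepsilon)$ with the following property. Suppose Assumption 4.1 holds for $\Pi_{n+1}$ with $\epsilon_{\rm bias}\le\epsilon_0$, and Assumptions 4.2 and 4.3 hold. Then with probability at least $1-\delta$, SPICE returns $\widehat\pi$ with $V^{\widehat\pi}\ge V^{\pi^\star}-\varepsilon$, using at most*
$$
\mathrm{poly}(A,C,H,1/\varepsilon)\cdot\log^2\big(2\mathcal N(\epsilon_0)/\delta\big)
$$
*episodes.*

Theorem B.1 gives the hyperparameters and the polynomial.

**Neural critics.** The size of the class enters the bound only through its log-covering number. For networks with bounded weights, this is polynomial in the number of weights and $\log(1/\epsilon_0)$, whatever the eluder dimension. SPICE executes only softmax policies and computes no bonus.

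**Comparison to closedness.** The closedness assumption of Feng et al. implies Assumption 4.1 for all policies, after the discounted problem is truncated and rescaled. Indeed, each $Q_h^\pi$ is a backup of $Q_{h+1}^\pi$. In contrast, Assumption 4.1 does not require the backup of an incorrect critic to be representable. Our result does not contain theirs. We assume coverability in place of an eluder bound, and we measure misspecification under all policies.

**Comparison to all-policy realizability.** Representing the values of all policies is a much stronger requirement. Take any instance satisfying our assumptions. Append to the state an irrelevant context, drawn uniformly from $[X]$ and fixed during the episode. If the critics ignore it, all our assumptions and constants are unchanged.

An unrestricted policy, however, can behave differently in each context. Suppose two original policies have action values that differ by a constant somewhere. Then there are $2^X$ value functions separated by that constant in the supremum norm. A class containing them has log-covering number $\Omega(X)$, which is exponential in the bit length of the context.

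### 4.2 Main Result for Single Critics

Given restarts from $\mu_h$, backward policy iteration needs only the values of policies formed from one critic per layer (cf. Bagnell et al., 2003). Without restarts, this is not enough.

**Theorem 4.2 (Lower Bound).** *For every integer $k\ge2$, there are a class $\mathcal F$ and a finite family of MDPs on a common finite state space, with $H=k^2$ and $A=2$, such that:*

1. *In every MDP of the family, $Q_h^\pi\in\mathcal F_h$ for all $h$ and $\pi\in\Pi_1$. The same holds for all greedy policies of $\mathcal F$ with uniform tie-breaking.*
2. *In every MDP of the family, these policies have coverability at most $200k^5$.*
3. *$\log\mathcal N(\epsilon)=O(k+\log(1/\epsilon))$ for $\epsilon\in(0,1)$.*
4. *Every algorithm using at most $(4/3)^k/(24H)-1$ episodes has $V^{\pi^\star}-\mathbb E V^{\widehat\pi}\ge1/2$ on some MDP of the family.*

**Optimal-value realizability.** Mhammedi et al. (2024) conjecture that realizability of $Q^{\pi^\star}$ and coverability do not suffice online. They define coverability over all policies. Theorem 4.2 proves the version in which it is defined over the policies induced by the class, as in Amortila et al. (2024). It does so under a stronger realizability condition.

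## 5 Conclusion

Under coverability, a critic class that can evaluate the policies of SPI also permits sample-efficient exploration. A class that can evaluate only the policies of ordinary policy iteration need not.

Several questions remain. We do not know how few critics per sum suffice, or whether the tests can be implemented with practical optimization oracles. Our proof also changes a policy one layer at a time. It therefore does not settle the case in which realizability is assumed only for stationary policies, or for the tangent critics of natural policy gradient.

## A Proof Setup

### A.1 Definition and Notation

Set
$$
\alpha=\frac{\varepsilon^2}{900ACH^4},\qquad \kappa=\frac\alpha6,\qquad \tau=\frac{\log A}{\kappa}.
$$
Let $n$ be the least positive integer with $\frac{A^2}{n}\sum_{i\le n}\frac1i\le\frac\alpha2$. Then $n$ and $K$ are both $\widetilde O(A^2/\alpha)$. Set
$$
\xi=\frac{H\alpha}{36K^2},\qquad \epsilon_0=\frac{\xi}{12H},\qquad N=\mathcal N(\epsilon_0).
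$$
Replace each $\mathcal F_h$ by its $\epsilon_0$-cover. The policy classes only shrink, and each oscillation error grows by at most $2\epsilon_0$. From now on $|\mathcal F_h|\le N$, and Assumption 4.1 holds for $\Pi_{n+1}$ with error $\epsilon_1:=\xi/(4H)$.

The performance difference lemma (Kakade and Langford, 2002) states that, for any two policies and any bounded reward,
$$
V^\pi-V^{\pi'}=\sum_h\mathbb E^\pi\langle\pi-\pi',Q_h^{\pi'}\rangle(s_h). \tag{2}
$$
Apply it to the pair $(b,\pi)$, from the initial distribution and from layer $h+1$. This gives
$$
V^\pi=V^b+\mathbb E^b\sum_h\langle\pi-b,Q^\pi\rangle(s_h),\qquad Q_h^\pi=Q_h^b+P_h\langle\pi-b,Q^\pi\rangle. \tag{3}
$$

We use two bounds on the probes.

- **(P1)** Each probe of $q$ is at most $\sup_\pi\mathbb E^\pi\operatorname{osc}(q(s_h,\cdot))$ in absolute value. In particular, $|q|_f\le2\|q\|_\infty$.
- **(P2)** If $q(s,a)=\mathbb E^b[y(s_j)\mid s_h=s,a_h=a]$ with $j>h$, then $|q|_f\le2\sup_\pi\mathbb E^\pi|y(s_j)|$.

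The first follows from the definitions. The second follows from the unbiased estimates in Section 3.3. We also write $\|q\|_\rho^2=\langle q,q\rangle_\rho$.

### A.2 Proof Sketch

The average gap between promised and actual value is a sum of on-policy residuals. Coverability bounds these by residuals in the seminorm $\|\cdot\|_\rho$. The difficulty is that $P_hm_f$ can be an arbitrary function. A large residual may therefore be uncorrelated with every critic.

Lemma B.2 writes $m_f$, up to a small error, as $K$ times the average of the cross gains $x_{f,g}$. For the correct $g$, the function $P_hx_{f,g}$ is a combination of actual value functions, so $g$ passes the realizability test (Lemma B.3).

If many candidates fail that test, we remove them. If few fail, the probes cannot distinguish $P_hm_f$ from a combination of critics plus the small error. The Bellman test then controls the on-policy residual (Lemma B.5).

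## B Analysis of SPICE

We first show that a random ensemble usually outweighs one further critic. Say that $z\in\mathbb R^A$ *dominates* $x\in\mathbb R^A$ if $|z_a-z_{a'}|\ge|x_a-x_{a'}|$ for all actions $a,a'$.

**Lemma B.1 (Domination).** *Fix a state $s$, and draw $f\sim p$ independently of $Z$. Then $Z(s)$ fails to dominate $f(s)$ with probability at most $\alpha/2$.*

*Proof.* Fix two actions $a,a'$. Let $X_0=f(s,a)-f(s,a')$, and define $X_1,\dots,X_n$ from $f^1,\dots,f^n$ in the same way. These variables are i.i.d. Let $I$ be the first $i\in[n]$ with $|X_i|\ge|X_0|$, and let $I=\infty$ if there is none. By exchangeability, $\Pr(I>i)\le1/(i+1)$ for $0\le i\le n$.

The pair cannot violate domination if $X_0=0$. Suppose $X_0\ne0$ and $I\le n$, and condition on the critics and on all $\zeta_i$ with $i\neq I$. Then $Z(s,a)-Z(s,a')$ is uniform on an interval of length at least $(n/I)|X_0|$. It lies in $(-|X_0|,|X_0|)$ with probability at most $2I/n$.

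Including the case $I=\infty$, the pair violates domination with probability at most
$$
\frac2n\,\mathbb E\min(I,n)=\frac2n\sum_{i=0}^{n-1}\Pr(I>i)\le\frac2n\sum_{i=1}^n\frac1i .
$$
Take a union bound over the fewer than $A^2/2$ pairs. ∎

The next lemma is where sums of critics enter.

**Lemma B.2 (Gain Decomposition).** *For every $f\in\mathcal G$,*
$$
m_f=K\,\mathbb E_{g\sim p}[x_{f,g}]+e_f,
$$
*where $0\le e_f\le2$. Moreover, $\mathbb E_{f\sim p}e_f(s)\le\alpha$ at every state $s$.*

*Proof.* Let $\Lambda(x)=\tau^{-1}\log\sum_a\exp(\tau x_a)$. This function is convex, its gradient is $\sigma$, and $\Lambda(0)=\kappa$. The difference $\Lambda(x)-\langle\sigma(x),x\rangle$ is the entropy of $\sigma(x)$ divided by $\tau$, so it lies in $[0,\kappa]$. Consequently
$$
\max_ax_a-\kappa\le\langle\sigma(x),x\rangle,\qquad \max_ax_a\le\Lambda(x)\le\max_ax_a+\kappa. \tag{4}
$$
For $x\in[0,1]^A$ and $z\in\mathbb R^A$, define
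$$
e(x,z)=\langle\sigma(x)-\sigma(z),x\rangle-\int_0^1\langle\sigma(uz)-\sigma(x+uz),z\rangle\,du .
$$
The integral equals $\Lambda(z)-\Lambda(0)-\Lambda(x+z)+\Lambda(x)$. Therefore
$$
e(x,z)=\big[\langle\sigma(x),x\rangle-\Lambda(x)+\kappa\big]+\big[\Lambda(x+z)-\Lambda(z)-\langle\sigma(z),x\rangle\big].
$$
The first bracket lies in $[0,\kappa]$. The second lies in $[0,1]$, by convexity and because $x\in[0,1]^A$.

Suppose $z$ dominates $x$, and let $a^*$ maximize $z$. Then $|x_a-x_{a^*}|\le z_{a^*}-z_a$ for every $a$. In particular, $a^*$ maximizes $x+z$. By (4),
$$
\Lambda(x+z)-\Lambda(z)\le x_{a^*}+\kappa,\qquad
\langle\sigma(z),x\rangle\ge x_{a^*}-\big(z_{a^*}-\langle\sigma(z),z\rangle\big)\ge x_{a^*}-\kappa .
$$
The second bracket is then at most $2\kappa$. In all cases,
$$
0\le e(x,z)\le3\kappa+\mathbf 1\{z\text{ does not dominate }x\}.
$$

Put $e_f(s)=\mathbb E_Z\,e(f(s),Z(s))$. Its bounds follow from Lemma B.1 and $3\kappa=\alpha/2$. The first term in the definition of $e$ averages to $m_f$. Expanding $Z$ in the second argument of the inner product shows that the integral averages to
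$$
\sum_{i=1}^n\frac ni\,\mathbb E\big[\zeta_i\langle\sigma(uZ)-\sigma(f+uZ),f^i\rangle\big]=K\,\mathbb E_{g\sim p}[x_{f,g}].
$$
This proves the decomposition. ∎

We now identify a candidate that passes both tests. Define $f^\circ$ backward from layer $H$. Let $f_h^\circ$ be the critic that Assumption 4.1 provides for a policy following $\sigma(f_j^\circ)$ at all layers $j>h$. This is well defined because $Q_h^\pi$ depends only on the later layers of $\pi$. Write $\pi^\circ=\pi_{f^\circ}$ and $Q^\circ=Q^{\pi^\circ}$.

**Lemma B.3 (Validity of the Tests).** *If $f^\circ\in\mathcal G$, then for every $f\in\mathcal G$,*
$$
\mathsf B(f^\circ)\le\xi,\qquad \mathsf R(f,f^\circ)\le\xi,\qquad \widetilde V(f^\circ)\ge V^{\pi^\star}-H\kappa-\xi .
$$

*Proof.* By (2) and (4), $V^{\pi^\star}-V^{\pi^\circ}\le H(\kappa+\epsilon_1)$. By (3), $|\widetilde V(f^\circ)-V^{\pi^\circ}|\le H\epsilon_1$. This proves the third claim.

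Also by (3),
$$
D_{f^\circ,h}=(f_h^\circ-Q_h^\circ)-P_h\langle\pi^\circ-b,f^\circ-Q^\circ\rangle .
$$
Hence (P1) and (P2) give $\mathsf B(f^\circ)\le2H\epsilon_1\le\xi$.

For the second claim, fix $h<j$. By (1), on layer $j$ we can write
$$
x_{f,f^\circ}=\mathbb E\big[\zeta\langle\pi_j-\pi_j',f_j^\circ\rangle\big].
$$
Here $\zeta\in[0,1]$, and $\pi_j,\pi_j'$ are random softmax rules using at most $n+1$ critics. The law of this triple does not depend on the state.

Extend the two rules to policies $\pi,\pi'\in\Pi_{n+1}$ as follows. Before layer $j$, both follow $\sigma(Z')$ for one independent copy $Z'$ of $Z$. After layer $j$, both follow $\pi^\circ$. Then
$$
(Q_h^\pi-Q_h^{\pi'})(s,a)=\mathbb E^{\sigma(Z')}\big[\langle\pi_j-\pi_j',Q_j^\circ\rangle(s_j)\mid s_h=s,a_h=a\big].
$$
By Assumption 4.1 and (P1), the left side is within $2\epsilon_1$ of a difference of two critics, in the seminorm $|\cdot|_f$.

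Multiply by $\zeta$ and average. Since $\mathcal C_h$ is convex and contains zero, the result is within $2\epsilon_1$ of $\mathcal C_h$. Since the layers of $Z'$ are independent, averaging turns the rollout policy on the right into $b$. By (P2), replacing $Q_j^\circ$ with $f_j^\circ$ costs another $2\epsilon_1$.

Thus $\mathbb E^b[x_{f,f^\circ}(s_j)\mid s_h,a_h]$ is within $4\epsilon_1$ of $\mathcal C_h$. Summing over $j>h$ gives $\mathsf R(f,f^\circ)\le4H\epsilon_1=\xi$. ∎

Coverability is used only in the following lemma.

**Lemma B.4 (Decoupling).** *For any bounded functions $(q_f)_{f\in\mathcal G}$ on layer $h$,*
$$
\mathbb E_{f\sim p}|\ell_f(q_f)|\le\sqrt{2AC\,\mathbb E_{f\sim p}\|q_f\|_\rho^2}.
$$

*Proof.* Let $v_f(s)$ be the variance of $q_f(s,a)$ under a uniform action. The vector $\pi_f(s)-b(s)$ sums to zero and has Euclidean norm at most $\sqrt2$. Hence $|\langle\pi_f-b,q_f\rangle(s)|\le\sqrt{2Av_f(s)}$. By Cauchy–Schwarz, summing over the support of $\rho_h$,
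$$
\mathbb E_f\sum_sd_h^{\pi_f}(s)\sqrt{v_f(s)}\le
\Big(\mathbb E_f\sum_s\frac{d_h^{\pi_f}(s)^2}{\rho_h(s)}\Big)^{1/2}\Big(\mathbb E_f\|q_f\|_\rho^2\Big)^{1/2}.
$$
The first factor is at most $\sqrt C$, because $\mathbb E_f[d_h^{\pi_f}(s)^2]\le C\mu_h(s)\rho_h(s)$. ∎

**Lemma B.5 (Progress).** *For $f\in\mathcal G$, let*
$$
\mathcal E(f)=\big\{g\in\mathcal G:\ \mathsf B(g)>3\xi,\ \text{ or }\ \mathsf R(f,g)>3\xi,\ \text{ or }\ \widetilde V(g)\le\bar V+\varepsilon/3\big\}.
$$
*Then $\mathbb E_{f\sim p}\,p(\mathcal E(f))\ge\xi/(2H)$.*

*Proof.* Suppose not. The functions $D_{g,h}$ and $P_hx_{f,g}$ are bounded by $H$, so both statistics are at most $2H$ by (P1). For independent $f,g\sim p$, it follows that
$$
\mathbb E\,\mathsf B(f)\le4\xi,\qquad \mathbb E\,\mathsf R(f,g)\le4\xi. \tag{5}
$$

*Step 1: the value gap.* Apply (2) to the pair $(\pi_f,b)$, first with the true reward and then with the state reward $m_f$:
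$$
\sum_h\ell_f(Q_h^b)=V^{\pi_f}-V^b,\qquad
\sum_h\ell_f(P_hm_f)=\mathbb E^{\pi_f}\sum_hm_f(s_h)-\mathbb E^b\sum_hm_f(s_h).
$$
Since $\sum_h\ell_f(f_h)=\mathbb E^{\pi_f}\sum_hm_f(s_h)$, we obtain
$$
\widetilde V(f)-V^{\pi_f}=\sum_h\ell_f(D_{f,h}). \tag{6}
$$

*Step 2: replacing the residual by critics.* Fix $h$. Choose $c_{f,g}\in H\mathcal C_h$ with $|P_hx_{f,g}-c_{f,g}|_f\le\mathsf R(f,g)$. We have $Q_h^b=\mathbb E_ZQ_h^{\sigma(Z)}$. Assumption 4.1 and (P1) therefore give $c^b\in\operatorname{conv}(\mathcal F_h)$ with $|c^b-Q_h^b|_f\le\xi$ for all $f$. Define
$$
\Delta_f=f_h-c^b-K\,\mathbb E_g c_{f,g},\qquad
y_f=c^b-Q_h^b+K\,\mathbb E_g[c_{f,g}-P_hx_{f,g}].
$$
By Lemma B.2,
$$
D_{f,h}=\Delta_f+y_f-P_he_f. \tag{7}
$$
The three terms have the following properties.

- The set $\mathcal C_h$ is convex and symmetric, so $\Delta_f\in2KH\,\mathcal C_h$. Thus $|\langle\Delta_f,q\rangle_\rho|\le4KH|q|_{\rm cov}$ for every $q$.
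- By (5), $\mathbb E_f|y_f|_f\le\xi+4K\xi\le5K\xi$.
- By Lemma B.2, $0\le P_he_f\le2H$ and $\mathbb E_fP_he_f\le H\alpha$ pointwise. Since $\rho_h$ does not depend on $f$, we get $\mathbb E_f\|P_he_f\|_\rho^2\le2H^2\alpha$.

*Step 3: bounding the residual.* Take the inner product of (7) with $\Delta_f$:
$$
\begin{aligned}
\|\Delta_f\|_\rho^2&=\langle\Delta_f,D_{f,h}-y_f\rangle_\rho+\langle\Delta_f,P_he_f\rangle_\rho\\
&\le4KH\big(\mathsf B(f)+|y_f|_f\big)+\tfrac12\|\Delta_f\|_\rho^2+\tfrac12\|P_he_f\|_\rho^2 .
\end{aligned}
$$
Rearranging and averaging gives
$$
\mathbb E_f\|\Delta_f\|_\rho^2\le72K^2H\xi+2H^2\alpha=4H^2\alpha .
$$
Now apply Lemma B.4 to $\Delta_f$ and to $P_he_f$ in (7):
$$
\mathbb E_f\ell_f(D_{f,h})\le\sqrt{2AC}\,(2+\sqrt2)H\sqrt\alpha+5K\xi\le5H\sqrt{AC\alpha}=\frac{\varepsilon}{6H}.
$$
By (6), $\mathbb E_f\widetilde V(f)-\bar V\le\varepsilon/6$.

*Step 4: many promises are small.* By (4), $m_f\ge-\kappa$, so $\widetilde V(f)-\bar V\ge-2$. Let $\beta$ be the fraction of candidates with $\widetilde V\le\bar V+\varepsilon/3$. Then
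$$
\varepsilon/6\ge-2\beta+(1-\beta)\varepsilon/3,
$$
so $\beta\ge\varepsilon/14\ge\xi/(2H)$. These candidates belong to every $\mathcal E(f)$, which is a contradiction. ∎

We can now prove the detailed form of Theorem 4.1.

**Theorem B.1 (Main Result: Sample Complexity of SPICE).** *Under the assumptions of Theorem 4.1, use the hyperparameters of Section A.1 and*
$$
T=\Big\lceil\frac{2H}\xi\log\frac{2N^H}\delta\Big\rceil,\qquad
M=\Big\lceil\frac{32H^2}{\xi^2}\log\frac{32THN^{H+2}}\delta\Big\rceil .
$$
*With probability at least $1-\delta$, SPICE returns an $\varepsilon$-optimal policy. The number of episodes is at most*
$$
(3H+2)MT=\widetilde O\big(A^{21}C^9H^{39}\varepsilon^{-18}\log^2(2N/\delta)\big).
$$

*Proof.* Condition on the history before a round and on its sampled candidate $f$. Consider the probes of $D_{g,h}$, of $P_hx_{f,g}$, and of $H(w-w')$ for $w,w'\in\mathcal F_h$, together with the values $\widetilde V(g)$ and $\bar V$. There are at most $8HN^{H+2}$ of these quantities. Each is estimated by an average of $M$ independent unbiased samples in $[-2H,2H]$.

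Call the round *accurate* if all these errors are at most $\xi/2$. By Hoeffding's inequality and a union bound, all rounds are accurate with probability at least $1-\delta/2$.

The estimates are linear in the function being probed, so their accuracy extends to all of $H\mathcal C_h$. In an accurate round, $\widehat{\mathsf B}$ and $\widehat{\mathsf R}$ are therefore within $\xi$ of $\mathsf B$ and $\mathsf R$. Since $\xi\le\varepsilon/100$, such a round removes all of $\mathcal E(f)$.

Let $W_t=|\mathcal G^t|$ if all rounds before $t$ were accurate, and let $W_t=0$ otherwise or after termination. Lemma B.5 gives
$$
\mathbb EW_{t+1}\le\Big(1-\frac{\xi}{2H}\Big)\mathbb EW_t .
$$
Since $W_1\le N^H$, we get $\mathbb EW_{T+1}\le\delta/2$. With probability at least $1-\delta$, all rounds are therefore accurate and every candidate is removed.

On this event, consider the round that removes $f^\circ$. By Lemma B.3, both of its estimated statistics are at most $2\xi$. It must have been removed by the third rule. In that round,
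$$
\bar V\ge\widetilde V(f^\circ)-\varepsilon/2-\xi\ge V^{\pi^\star}-\varepsilon/2-H\kappa-2\xi .
$$
Selecting the round with the largest estimated value loses at most another $\xi$. The result follows because $H\kappa+3\xi\le\varepsilon/2$. ∎

## C Analysis of the Lower Bound

### C.1 Construction

Let $H=k^2$, $\mathcal A=\{-1,+1\}$ and $\eta=1/(4H)$. There are $2^k$ *locks*. One unknown lock $i^\star$ is genuine, and the others are decoys.

At each layer, every lock is on or off and receives a fresh uniform sign. Its *signal* $z_i$ is that sign if it is on, and zero otherwise. The action $a$ *obeys* lock $i$ if $z_i=a$.

On entering layer $h$, each lock independently *restarts* with probability
$$
\lambda_h=2^{-(h-1)/k}.
$$
In particular, all locks restart at layer 1. A lock that restarts is on. A lock that does not restart is on exactly when it was obeyed at the previous layer and does not *expire*. The two kinds of lock expire differently.

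- The genuine lock expires independently with probability $\eta$ at each step.
- A decoy has a timer $R_i\in\{0,\dots,k\}$, which is zero when the lock is off. A restart sets it to $\min(G,k)$, where $G$ is a fresh geometric variable on $\{1,2,\dots\}$ with parameter $\eta$. If the decoy is obeyed and does not restart, it expires when $R_i\le1$. Otherwise its timer decreases by one.

The only reward is $\mathbf 1\{z_{i^\star}=a\}$, at layer $H$. Always obeying the genuine lock gives $V^{\pi^\star}\ge1-H\eta=3/4$.

The timers are stored in a label that the learner cannot interpret. Set $R_{i^\star}=0$ and $\mathcal R=\{0,\dots,k\}^{2^k}$. Let $B$ be a sufficiently large integer depending only on $k$, and let $\psi:[B|\mathcal R|]\to\mathcal R$ be a $B$-to-one map. The state is $(h,z,\omega)$, where $\omega$ is drawn afresh and uniformly from $\psi^{-1}(R)$. Transitions read the timers from $\psi(\omega)$.

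This defines one MDP for each pair $(i^\star,\psi)$. The common critic class is
$$
\mathcal F_h=\big\{(s,a)\mapsto c+c'\,\mathbf 1\{z_i=a\}\ :\ i\in[2^k],\ c,c'\ge0,\ c+c'\le1\big\}.
$$
Discretizing $c$ and $c'$ proves part 3 of Theorem 4.2.

### C.2 Realizability and Coverability

**Lemma C.1 (Realizability).** *Suppose that at each layer $h$, the policy $\pi$ depends only on one fixed signal $z_{i_h}$. Then $Q_h^\pi\in\mathcal F_h$ for all $h$.*

*Proof.* We show by backward induction that $Q_h^\pi=c_h+c_h'\mathbf 1\{z_{i^\star}=a\}$ with $c_h,c_h'\ge0$. This holds at layer $H$.

Condition on $(s_h,a_h)$ and on the genuine lock being on at layer $h+1$. Its sign is fresh and uniform. If $i_{h+1}\ne i^\star$, the next action is independent of that sign and obeys it with probability $1/2$. If $i_{h+1}=i^\star$, the probability of obeying depends only on the rule $\pi_{h+1}$. In both cases it is a constant $o_{h+1}$. Hence
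$$
Q_h^\pi(s,a)=c_{h+1}+c_{h+1}'o_{h+1}\Big(\lambda_{h+1}+(1-\lambda_{h+1})(1-\eta)\mathbf 1\{z_{i^\star}=a\}\Big).
$$
This has the required form. Finally, $c_h+c_h'\le1$ because it is an action value. ∎

This argument fails for sums of two critics. Such a policy can obey the genuine lock except when a particular decoy is on. Its value then depends on that decoy's timer.

**Lemma C.2 (Coverability).** *For each MDP of the family, there are distributions $\mu_h$ with the following property. If a policy reads only the signals in a fixed set $I$ of at most $m$ locks, where $m\ge1$, then $d_h^\pi\le200k^3m\,\mu_h$.*

*Proof.* Let $\nu_h$ be the law of one decoy's timer under the uniform policy. Define $\mu_h$ by drawing the decoy timers independently from $\nu_h$ and turning on the genuine lock with probability $1/2$. Then draw the signs and the label as in the MDP.

Given the timers and the status of the genuine lock, the signs and the label have the same law under every policy. That status costs a factor of at most two. It therefore suffices to bound the law of the decoy timers by $100k^3m$ times the product of the $\nu_h$.

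Choose an integer $J$ with $16k^3m\le2^J<32k^3m$. Replace the last $\min(J,h-1)$ actions before layer $h$ by uniform actions. The probability of any state under $\pi$ is at most $2^J$ times its probability under the modified policy. If $h-1\le J$, the modified policy is uniform and we are done. So assume $h-1>J$, and work under the modified policy.

The actions are independent of the signs of decoys outside $I$. Each such sign therefore matches the action independently with probability $1/2$. Their timers are i.i.d. with law $\nu_h$ and are independent of the timers in $I$.

For a decoy $i\in I$, let $R_i'$ be the timer it would have at layer $h$ if it had been off at layer $h-J$. Let $U_i$ be the event that both of the following hold:

- its signs match all of the last $J$ actions;
- it restarts at some layer in $(h-k,h]$.

Outside $U_i$ we have $R_i=R_i'$. Indeed, a mismatch erases the earlier state, and a decoy with no restart in $(h-k,h]$ is off at layer $h$.

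Since the last $J$ actions are uniform, the pairs $(R_i',\mathbf 1_{U_i})$ are independent across $i$. Their law does not depend on the earlier policy. Taking that policy to be uniform shows that $\Pr(R_i'=r,\ U_i^c)\le\nu_h(r)$. Therefore
$$
\Pr\big(R_i=r_i\text{ for all decoys }i\in I\big)\le\prod_{i\in I\setminus\{i^\star\}}\big(\nu_h(r_i)+\Pr(U_i)\big).
$$

We have $\Pr(U_i)\le2^{-J}\cdot2k\lambda_h$, because $\lambda_j\le2\lambda_h$ for $j>h-k$. For $r\in[k]$, a restart at layer $h$ gives $\nu_h(r)\ge\lambda_h\eta/2$. For $r=0$, a mismatch followed by no restart gives
$$
\nu_h(0)\ge\frac{1-\lambda_h}{2}\ge\frac1{4k}\ge\frac{\lambda_h\eta}2 .
$$
Thus $\Pr(U_i)/\nu_h(r)\le16k^3\,2^{-J}\le1/m$ for every $r$. The total factor for the timers is at most $2^J(1+1/m)^m\le32e\,k^3m\le100k^3m$. ∎

Policies in $\Pi_1$ and greedy policies read one signal per layer. Lemma C.1 and Lemma C.2 with $m=H$ prove parts 1 and 2 of Theorem 4.2.

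### C.3 Sample Complexity

**Lemma C.3 (Indistinguishability).** *Draw $i^\star$ and $\psi$ uniformly and independently. An algorithm using at most $(4/3)^k/(24H)-1$ episodes has $\mathbb EV^{\widehat\pi}\le1/4$.*

*Proof.* Append one episode in which the output policy is played. The total number of episodes is at most $T:=\lfloor(4/3)^k/(24H)\rfloor$. We bound the expected reward of the appended episode.

*Step 1: removing the labels.* Reveal $\psi$ only on labels that have appeared. Given the past and the new timers, the next label is a repeat with probability at most $TH/B$. Otherwise it is uniform among the unseen labels. Its conditional law is thus within total variation $2TH/B$ of uniform.

We may therefore replace all labels by independent uniform ones, at a total cost of $2(TH)^2/B$ in total variation. Choose $B$ so that this cost is at most $1/8$.

*Step 2: a reference process.* Run the algorithm with uniform labels, with all locks decoys, and with zero reward. This process does not depend on $i^\star$.

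In the actual process, the genuine lock can be simulated by an untruncated geometric timer drawn at each restart. Couple the two processes using the same signs, restarts, geometric variables, labels and learner randomness. The observations agree, and all rewards are zero, unless one of the following occurs in some episode of the reference process:

- (a) lock $i^\star$ is obeyed at $k$ consecutive layers;
- (b) lock $i^\star$ is on at layer $H$.

*Step 3: both events are rare.* Fix an episode and a window of $k$ layers. Let $n_j$ count the locks obeyed at all of the first $j$ layers of the window, with $n_0=2^k$. At the next layer, at most $n_j$ of these locks are on, and their signs are independent and uniform. Even an action chosen after seeing them obeys at most their majority. Hence
$$
\mathbb E[n_{j+1}\mid n_j]\le\frac{n_j+\sqrt{n_j}}2\le\frac34n_j+\frac14,
$$
which gives $\mathbb En_k\le(3/4)^k2^k+1$.

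Since $i^\star$ is uniform and independent of the reference process, event (a) has probability at most $H\big((3/4)^k+2^{-k}\big)$ per episode. Event (b) requires a restart in the last $k$ layers. Its probability is at most $k2^{1-k}\le H2^{-k}$ per episode.

The coupling therefore fails with probability at most $3TH(3/4)^k\le1/8$. Adding the cost of Step 1 proves the lemma. ∎

By averaging, some fixed pair $(i^\star,\psi)$ has $\mathbb EV^{\widehat\pi}\le1/4$. Since $V^{\pi^\star}\ge3/4$, this proves part 4 and completes the proof of Theorem 4.2. ∎
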